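\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\dS}{\mathrm{d}S}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Topological pressure and Nash payoffs]{Topological Pressure and
Long-horizon Nash Payoffs in Non-linear Markov Games on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

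\begin{abstract}
We study $N$ players who control their jump rates on a finite set. The rates
are positive, the data are smooth and periodic in time, and a player's payoff
depends on the empirical measure and quadratically on her control, but not on
her own state. The mean field game then has a unique solution. From interior
initial distributions it gives an $O(T^2/N)$-Nash equilibrium on the horizon
$T$. We ask what the players earn in the exact Markov perfect equilibrium.
Suppose that the period map of the kinetic equation has a hyperbolic chain
recurrent set in a trapping region containing the initial distribution, and
that $\log N\ll T\ll N^{1/4}$. We show that the payoff per unit time lies
asymptotically between two normalized topological pressures. They coincide
under a proportionality condition which places no restriction on the kinetic
flow. In the basin of a hyperbolic attractor whose periodic orbits do not all
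have the same mean payoff, the exact equilibrium pays more than the mean field
strategy by an amount of order $T$. For $T\le c\log N$ with small $c$ the
difference tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

Mean field game theory replaces a game with many weakly coupled players by the
control problem of one player facing a deterministic flow of distributions. It
goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines
\cite{HMC}. For pure jump dynamics on a finite set, Basna, Hilbert and
Kolokoltsov \cite{BHK} compare the $N$-player propagator with the Koopman
propagator of the kinetic equation and arrive at a $C(T)/N$-Nash equilibrium
on the horizon $T$.

The first of their two control problems has a payoff which depends on the mean
field and on the control, but not on the player's own state. Its mean field
solution is unique and explicit, while its kinetic flow may be chaotic. We ask
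what the players earn in the \emph{exact} Nash equilibrium when the horizon is
long enough for the instability of this flow to be felt.

Let $\XX=\{1,\dots,k\}$, $k\ge2$, let $\Sigma\subset\RR^k$ be the simplex of
probability vectors, and let $\Sigma_N=\Sigma\cap N^{-1}\mathbb Z^k$. The
players have states $X^1_s,\dots,X^N_s\in\XX$ and empirical measure
$\mu_s\in\Sigma_N$. A strategy is a predictable function of the history of all
players with values in a set $U$. A player in state $i$ who uses the control
$u$ jumps to $j\ne i$ at the rate $\nu_{ij}(s,\mu_s)u_j$. She maximizes
\begin{equation}\label{payoff}
 \EE\int_0^T J(s,\mu_s,u_s)\,ds,\qquad J(s,x,u)=f(s,x)-|u-\bar u(s,x)|^2,
\end{equation}
where $T$ is a positive integer. This is the problem (4.1) of \cite{BHK}
without terminal payoff, for a running payoff of the quadratic type (4.3) used
there plus a term independent of $u$.

\medskip
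\noindent{\bf Hypothesis A}
\smallskip

\noindent The set $U\subset(0,\infty)^k$ is compact and convex. The functions
$\nu_{ij}$, $\bar u$ and $f$ are of class $C^2$ on $\RR\times\Sigma$ and have
period $1$ in time. Moreover $\nu_{ij}>0$ for $i\neq j$, $\nu_{ii}=0$, and
$\bar u$ takes values in the interior of $U$.
\medskip

Hypothesis A is assumed throughout. It includes autonomous data. For $i\ne j$
put
\[
 q_{ij}=\nu_{ij}\bar u_j,\qquad \lambda_{ij}=\nu_{ij}/\bar u_j,\qquad
 \lambda_-=\min\lambda_{ij},\qquad\lambda_+=\max\lambda_{ij},
\]
the extrema being taken over $i\ne j$, $s$ and $x$. We call the game
\emph{balanced} if $\lambda_-=\lambda_+$. Every kinetic flow of our class
occurs in a balanced game, see Section 6.

Against any given flow of measures the only optimal control is $\bar u$. The
unique solution of the mean field game is therefore the flow $\alpha(t,s,x)$
of the kinetic equation
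\begin{equation}\label{kinetic}
 \dot x_s=b(s,x_s),\quad x_t=x,\qquad
 b(s,x)=\sum_{i\ne j}x_iq_{ij}(s,x)(e_j-e_i).
\end{equation}
We introduce the period map and the payoff of one period,
\[
 S=\alpha(0,1,\cdot),\qquad F(x)=\int_0^1f(s,\alpha(0,s,x))\,ds,
\]
and write $g_n=\sum_{m<n}g\circ S^m$ for any function $g$. The value of the
mean field game is $F_T(x)$. The $N$-player game has a unique Markov perfect
equilibrium. We denote by $v_i(0,x)$ its payoff to a player who starts in
state $i$ when $\mu_0=x$.

Our main result is Theorem \ref{main}. Suppose that $S$ has a hyperbolic chain
recurrent set in a trapping region, that $x$ is a point of this region with
positive coordinates, and that $|x^N-x|=O(N^{-1/2})$. In a balanced game with
$\lambda_\pm=\lambda$, and for $\log N\ll T\ll N^{1/4}$, it states that
\begin{equation}\label{formula}
 \frac{v_i(0,x^N)}{T}\longrightarrow
 \max_{\mm}\Big\{\int F\,d\mm-\frac1\lambda\big(\chi^+(\mm)-h(\mm)\big)\Big\}.
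\end{equation}
Here $\mm$ runs over the invariant probability measures on the basic sets
accessible from $x$, $h$ is the entropy, and $\chi^+$ is the integrated sum of
the positive Lyapunov exponents. Without balance, the same expression with
$\lambda_-$ and $\lambda_+$ gives a lower and an upper bound. In the basin of
an attractor the mean field strategy $\bar u$ earns only the term of
\eqref{formula} which belongs to the Sinai--Ruelle--Bowen (SRB) measure. The
exact equilibrium, balanced or not, earns strictly more unless $F$ has the
same mean on all periodic orbits of the attractor (Theorem \ref{attractor}).
This happens although no single player can gain more than $O(T^2/N)$ by
deviating from $\bar u$.

The mechanism is the following. If a jump $i\to j$ raises the continuation
payoff by a small amount $p$, the player raises its rate to
$q_{ij}(1+\lambda_{ij}p/2)$. She pays for her own effort only, but profits
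from the efforts of all $N$ players. To leading order, the equation for the
mean payoff thus contains the terms $Nx_iq_{ij}(p+\lambda_{ij}p^2/2)$ and no
effort cost. In a balanced game these agree to second order with
$Nx_iq_{ij}(e^{\lambda p}-1)/\lambda$. So the players, who are risk neutral,
earn approximately $\lambda^{-1}\log\EE\exp(\lambda\int_0^Tf\,ds)$, computed
under $\bar u$. Theorem \ref{FK} makes this precise without any assumption on
the flow.

For fixed $T$, convergence of exact equilibria was derived from a smooth
solution of the master equation by Cardaliaguet, Delarue, Lasry and Lions
\cite{CDLL}, and on finite spaces in \cite{BC,CP}. For ergodic games on finite
spaces Cohen and Zell \cite{CZe} construct approximate equilibria. Long-time
results for exact equilibria under displacement monotonicity are given in
\cite{CZi,TZ}. Cardaliaguet and Rainer \cite{CR} show that ergodic games can
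have many limits other than the mean field equilibrium, by means of
punishments which depend on the past. Here the horizon is finite, the
equilibrium is the unique Markov perfect one, and its limiting payoff is
computed. We know of no earlier result which relates Nash payoffs of large
games to topological pressure.

Several ingredients have antecedents. The logarithmic transformation is
classical \cite{F}. Delarue and Foguen Tchuendom \cite{DF} treat the noise of
$N$ players as a small viscosity in a linear-quadratic game with fixed
horizon. Bounding the influence of single players by a variance is in the
spirit of \cite{FLP}. Kifer \cite{K} proved that principal eigenvalues of
small diffusion perturbations of hyperbolic flows converge to the pressure.
Section 5 adapts this idea to jump processes on a lattice, with a prescribed
initial point and times only slightly longer than $\log N$.

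The paper is organized as follows. Section 2 contains estimates for the
$N$-player jump process, and Section 3 the required properties of the kinetic
flow. In Section 4 the Nash system is compared with a Feynman--Kac functional,
whose growth rate is found in Section 5. The main theorems and two explicit
examples are given in Section 6.

\section{The $N$-player Jump Process}

Under every profile of strategies the individual jump rates lie in a fixed
interval $[r_-,r_+]\subset(0,\infty)$. We write
\[
 x^{ij}=x+\tfrac1N(e_j-e_i),\qquad D_{ij}g(x)=g(x^{ij})-g(x),\qquad
 D_ig=(D_{ij}g)_{j\ne i},
\]
and $\Sigma^\kappa=\{x\in\Sigma:\min_ix_i\ge\kappa\}$,
$\Sigma_N^\kappa=\Sigma^\kappa\cap\Sigma_N$. Positive constants $c,C$ may
change from line to line. They may depend on the data and on fixed parameters
such as $\kappa$, but never on $N$ or $T$. Fix $\kappa_0\in(0,1/(2k))$ so
small that
\begin{equation}\label{kappa}
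 \tfrac12(1-x_i)r_--kx_ir_+\ge\tfrac14r_-\qquad\text{whenever }x_i\le2\kappa_0 .
\end{equation}
In particular $b_i(s,x)>0$ for $x_i\le2\kappa_0$.

\begin{lemma}\label{boundary}
Let $0<\kappa\le\kappa_0$ and $T\le N$. Under every profile started at time
$t$ with $\mu_t\in\Sigma_N^\kappa$,
\[
 \EE\int_t^T\one\{\mu_s\notin\Sigma^{\kappa+1/N}\}\,ds\le C/N .
\]
\end{lemma}

\begin{proof}
Let $g(x)=2^{-N(x_i-\kappa)}$. A departure from $i$ doubles $g$ and an arrival
halves it. By \eqref{kappa} the drift of $g(\mu_s)$ is at most $-Nr_-g/4$
where $x_i\le2\kappa$. Elsewhere $g\le2^{-\kappa N}$. So the drift is always
at most $-Nr_-g/4+CN2^{-\kappa N}$, and
\[
 \EE g(\mu_s)\le e^{-Nr_-(s-t)/4}+C2^{-\kappa N}.
\]
Since $g\ge1/2$ where $x_i<\kappa+1/N$, it remains to sum over $i$ and to
integrate.
\end{proof}

In the rest of this section all players use $\bar u$. Then $\mu_s$ is a Markov
process which jumps from $x$ to $x^{ij}$ at the rate $Nx_iq_{ij}(s,x)$. The
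next lemma is a form of Kurtz's central limit theorem, see
\cite[Ch.~11]{EK}.

\begin{lemma}\label{clt}
Fix an integer $\tau\ge1$. Let $\mu_0=z\in\Sigma_N$ and
$\zeta_s=\sqrt N(\mu_s-\alpha(0,s,z))$.
\begin{itemize}
\item[i)] For all $r\ge0$ we have
$\PP(\sup_{s\le\tau}|\zeta_s|\ge r)\le C_\tau e^{-c_\tau r^2}$.
\item[ii)] If $N\to\infty$ and $z\to y$, then $\zeta_\tau$ converges in law to
$\sum_{m=1}^\tau\dS^{\tau-m}(S^my)\gamma_m$. Here the $\gamma_m$ are
independent centered Gaussian vectors in the tangent space of $\Sigma$. Their
covariances lie between $cI$ and $CI$, uniformly in $m$, $\tau$ and $y$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\mu_s=z+\int_0^sb(r,\mu_r)\,dr+M_s$. The martingale $M$ has jumps of
size $O(1/N)$ and predictable covariation $N^{-1}\int_0^sa(r,\mu_r)\,dr$, with
$a=\sum_{i\ne j}x_iq_{ij}(e_j-e_i)^{\otimes2}$. Bernstein's martingale
inequality and Gronwall's lemma give i) for $r\le2\sqrt N$. For larger $r$ the
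event is empty.

By i) and the martingale central limit theorem, $\sqrt NM$ converges to a
Gaussian martingale with covariation $\int a(r,\alpha(0,r,y))\,dr$.
Linearizing $b$ changes $\zeta$ by $O(N^{-1/2}\sup_s|\zeta_s|^2)$. Variation
of constants gives ii), where $\gamma_m$ is the noise of the interval
$[m-1,m]$ transported to time $m$. Finally $a$ is uniformly positive definite
on the tangent space, because some $x_i$ is at least $1/k$ and the vectors
$e_j-e_i$, $j\ne i$, span that space.
\end{proof}

For $\lambda\ne0$ define
\[
 \Phi_\lambda(t,x)=\frac1\lambda\log\EE_{t,x}
   \exp\Big(\lambda\int_t^Tf(s,\mu_s)\,ds\Big),
\]
and let $\Phi_0(t,x)=\EE_{t,x}\int_t^Tf(s,\mu_s)\,ds$. Thus $\Phi_0$ is the
payoff of every player under the mean field strategy. We have
$|\Phi_\lambda|\le T\max|f|$, and by the Feynman--Kac formula
\begin{equation}\label{FKeq}
 \partial_t\Phi_\lambda+N\sum_{i\ne j}x_iq_{ij}\,
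 \frac{e^{\lambda D_{ij}\Phi_\lambda}-1}{\lambda}+f=0,
 \qquad\Phi_\lambda(T,\cdot)=0 .
\end{equation}

\begin{proposition}\label{gradient}
Fix $\lambda>0$ and $\kappa>0$. For large $N$ and $T\le N^{1/4}$ we have
$|D_{ij}\Phi_\lambda|\le CN^{-1/20}$ on $[0,T]\times\Sigma_N^\kappa$.
\end{proposition}

\begin{proof}
Let $\Delta=N^{-3/5}$ and $n=N\Delta=N^{2/5}$. The claim is obvious if
$T-t\le\Delta$. Otherwise put $g=\exp(\lambda\Phi_\lambda(t+\Delta,\cdot))$,
extended by $1$ outside $\Sigma_N$, so that $e^{-CT}\le g\le e^{CT}$.

Consider the processes counting the jumps $l\to m$ during $[t,t+\Delta]$, for
the initial point $x'=x$ or $x'=x^{ij}$. We compare them with independent
Poisson processes with the frozen rates $Nx_lq_{lm}(t,x)$, whose totals we
call $K_{lm}$. For large $C_1$, more than $C_1n$ jumps occur with probability
at most $e^{-n}$ under each of these laws. On paths with at most $C_1n$ jumps
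the true rates are $1+O(\Delta)$ times the frozen ones. There the likelihood
ratio is $\exp O(n\Delta)=1+O(N^{-1/5})$. Since $T=o(n)$, it follows that
\[
 e^{\lambda\Phi_\lambda(t,x')}=(1+O(N^{-1/5}))\,\EE g(x'+Z),\qquad
 Z=\frac1N\sum_{l\ne m}K_{lm}(e_m-e_l).
\]
Let $R=K_{ij}/\EE K_{ij}$. The Poisson distribution satisfies
\[
 \EE g(x^{ij}+Z)=\EE[R\,g(x+Z)].
\]
As $\EE K_{ij}\ge cn$, its tail bound gives
\[
 \EE\big[(1+R)\one\{|R-1|>N^{-1/20}\}\big]\le C\exp(-cN^{3/10}).
\]
Since $T=o(N^{3/10})$, we conclude that
$\EE g(x^{ij}+Z)=(1+O(N^{-1/20}))\,\EE g(x+Z)$.
\end{proof}

\section{Hyperbolic Properties of the Kinetic Flow}

The period map $S$ is a $C^2$ diffeomorphism of $\Sigma$ onto a subset of its
interior. A \emph{$\rho$-chain} of length $n\ge1$ is a sequence
$z_0,\dots,z_n$ in $\Sigma$ with $|z_{m+1}-Sz_m|\le\rho$. A point is
\emph{chain recurrent} if for every $\rho>0$ a $\rho$-chain leads from it to
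itself. In this section and in Section 5 we make the following assumption.

\medskip
\noindent{\bf Hypothesis B}
\smallskip

\noindent There is a compact set $\cD\subset\Sigma$, possibly $\Sigma$ itself,
which $S$ maps into its interior, and the set $\cR$ of chain recurrent points
in $\cD$ is hyperbolic. That is, over $\cR$ the tangent space has a continuous
invariant splitting $E^s\oplus E^u$ with
$\|\dS^n|_{E^s}\|+\|\dS^{-n}|_{E^u}\|\le Ce^{-cn}$ for $n\ge0$.
\medskip

We write $\xi=\xi^s+\xi^u$ for this splitting, and put
$\varphi=\log|\det\dS|_{E^u}|$, with $\varphi=0$ where $E^u=0$. We use the
following standard facts. For the first two, whose proofs involve $S$ only
near $\cR$, see \cite{Ro} and \cite[Ch.~18]{KH}. For the third see
\cite[Ch.~9]{W}.
\begin{itemize}
\item[(F1)] $\cR$ is a disjoint union of finitely many compact invariant sets
$\Omega_1,\dots,\Omega_{m_0}$, the \emph{basic sets}. They are the classes of
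points joined in both directions by $\rho$-chains for all $\rho>0$. Each is
locally maximal and topologically transitive.
\item[(F2)] For each basic set $\Omega$ and $\delta>0$ there are $\rho>0$ and
a neighborhood $O$ of $\Omega$ such that every finite or infinite $\rho$-chain
$(z_m)$ in $O$ satisfies $|z_m-S^my|\le\delta$ for some $y\in\Omega$ and all
$m$.
\item[(F3)] Call $E\subset\Omega$ $(n,\delta)$-separated if
$\max_{m<n}|S^my-S^my'|>\delta$ for distinct $y,y'\in E$. For continuous $g$
let $Z_n(g,\delta)$ be the supremum of $\sum_{y\in E}e^{g_n(y)}$ over such
sets. As $\delta\downarrow0$, both $\liminf_n\frac1n\log Z_n(g,\delta)$ and
$\limsup_n\frac1n\log Z_n(g,\delta)$ increase to the \emph{topological
pressure}
\[
 P_\Omega(g)=\sup_\mm\Big(h(\mm)+\int g\,d\mm\Big),
\]
where $\mm$ runs over the invariant probability measures on $\Omega$.
\end{itemize}

\begin{definition}
A basic set $\Omega$ is \emph{accessible} from $x\in\cD$ if for every $\rho>0$
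some $\rho$-chain leads from $x$ to $\Omega$. We put
\[
 \cP_x(\lambda)=\max\{P_\Omega(\lambda F-\varphi):
   \Omega\text{ accessible from }x\},\qquad\lambda\in\RR .
\]
\end{definition}

The orbit of $x$ accumulates on $\cR$, so some basic set is accessible. The
function $\cP_x$ is Lipschitz continuous. Since
$\int\varphi\,d\mm=\chi^+(\mm)$, the right side of \eqref{formula} is
$\cP_x(\lambda)/\lambda$.

\begin{lemma}\label{close}
There are $\delta_0>0$ and $\theta\in(0,1)$ with the following property. If
$y\in\cR$ and a $\rho$-chain satisfies $|z_m-S^my|\le\delta_0$ for
$0\le m\le n$, then
\[
 |z_m-S^my|\le C(\rho+\theta^m+\theta^{n-m}),\qquad 0\le m\le n .
\]
\end{lemma}

\begin{proof}
The differences $\xi_m=z_m-S^my$ satisfy
$\xi_{m+1}=\dS(S^my)\xi_m+O(\delta_0|\xi_m|+\rho)$. Take an adapted norm, in
which $\dS|_{E^s}$ and $\dS^{-1}|_{E^u}$ have norm at most $\theta_0<1$, and
let $a_m=\max(\|\xi_m^s\|,\|\xi_m^u\|)$. For $0<m<n$,
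\[
 \|\xi_m^s\|\le(\theta_0+C\delta_0)a_{m-1}+C\rho,\qquad
 \|\xi_m^u\|\le\theta_0a_{m+1}+C\delta_0a_m+C\rho .
\]
For small $\delta_0$ this gives $a_m\le\theta\max(a_{m-1},a_{m+1})+C\rho$ with
$\theta<1$. Iterate this inequality $\min(m,n-m)$ times.
\end{proof}

\begin{lemma}\label{decomp}
Let $x\in\cD$ and let $O_l$ be an open neighborhood of $\Omega_l$ for each
$l$. There are $\rho_0>0$ and $n_0$ such that every finite $\rho_0$-chain
starting within $\rho_0$ of $x$ consists of at most $m_0$ disjoint stretches
of consecutive points and at most $n_0$ further points. Each stretch lies in
one $O_l$, with $\Omega_l$ accessible from $x$.
\end{lemma}

\begin{proof}
For small $\rho_0$ the chain lies in $\cD$ from its second point on. For small
$\epsilon$, every $\epsilon$-chain which starts and ends within $\epsilon$ of
$\Omega_l$ stays in $O_l$. Otherwise a limit point outside $O_l$ would be
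joined to $\Omega_l$ in both directions by arbitrarily fine chains, contrary
to (F1). Decreasing $\epsilon$, we may assume that no $\epsilon$-chain
starting within $\epsilon$ of $x$ comes within $\epsilon$ of an inaccessible
basic set.

For small $\rho_0\le\epsilon$ and large $n_1$, any $n_1$ consecutive points of
a $\rho_0$-chain in $\cD$ include one within $\epsilon$ of $\cR$. Otherwise we
would obtain in the limit a forward orbit which does not accumulate on $\cR$.
Now begin a stretch at the first point within $\epsilon$ of some $\Omega_l$,
and end it at the last point within $\epsilon$ of the same $\Omega_l$. Repeat
this with the rest of the chain. Each basic set is used at most once, and the
gaps have at most $n_1+1$ points.
\end{proof}

\begin{lemma}\label{short}
Let $\Omega$ be accessible from $x\in\cD$. There is $C$ such that for all
$y\in\Omega$ and $\rho\in(0,\frac12)$ some $\rho$-chain of length at most
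$C\log(1/\rho)$ leads from $x$ to $y$.
\end{lemma}

\begin{proof}
Apply (F2) with $\delta=\delta_0$ to all basic sets. This gives $\rho_1>0$ and
neighborhoods, inside which we choose open neighborhoods $O_l$ with disjoint
closures.

First let $z,y$ lie in the same basic set. By transitivity and compactness,
any two of its points are joined within it by a $\rho_1$-chain of bounded
length. Use such a chain to join the orbit segment $S^{-L}z,\dots,S^Lz$ to the
segment $S^{-L}y,\dots,S^Ly$, and shadow the result by (F2). By Lemma
\ref{close} with $\rho=0$, applied to the two segments, the shadowing orbit
passes within $C\theta^L$ of $z$, and $2L+O(1)$ steps later within $C\theta^L$
of $y$. This gives a $\rho$-chain from $z$ to $y$ of length
$O(\log(1/\rho))$.

Next take $1/n$-chains from $x$ to $\Omega$, prolonged by $n$ steps of an
orbit in $\Omega$, and decompose them by Lemma \ref{decomp}. Pass to a
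subsequence along which the order of the stretches and the lengths of the gaps
are fixed, and the length of each stretch is constant or tends to infinity. By
a diagonal argument we may assume that the points at each fixed number of
steps from the ends of the long stretches converge. In the limit we obtain
indices $l_1,\dots,l_p$ with $\Omega_{l_p}=\Omega$ such that the forward orbit
of $x$ eventually stays in $\overline O_{l_1}$, and for each $j<p$ some full
orbit stays in $\overline O_{l_j}$ in the far past and in
$\overline O_{l_{j+1}}$ in the far future.

By (F2) and Lemma \ref{close}, these finitely many orbits approach the
corresponding basic sets exponentially fast. Cut each of them after
$O(\log(1/\rho))$ steps and link the pieces by the chains of the first step.
\end{proof}

\section{The Controlled Process in Equilibrium}

Hypothesis B is not needed in this section. We first show that the mean field
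strategy remains an approximate equilibrium on long horizons, whatever the
kinetic flow.

\begin{proposition}\label{epsnash}
For every $\kappa>0$ there is $C$ such that, for all $N$, $T$ and
$\mu_0\in\Sigma_N^\kappa$, the profile $\bar u$ is a $CT^2/N$-Nash
equilibrium.
\end{proposition}

\begin{proof}
No deviation gains more than $CT$. So we may assume $T\le cN$ with small $c$,
and also $\kappa\le\kappa_0$. Let player $1$ use $u$. With $i=X_s^1$ put
\[
 g_s=\sum_{j\ne i}\nu_{ij}(u_j-\bar u_j)D_{ij}\Phi_0(s,\mu_s),\quad
 d_s=\max_{j\ne i}|D_{ij}\Phi_0(s,\mu_s)|,\quad I=\EE\int_0^Td_s^2\,ds .
\]
Then $M_s=\Phi_0(s,\mu_s)+\int_0^s(f-g)\,dr$ is a martingale, and her gain is
\[
 \EE\int_0^T(g_s-|u_s-\bar u|^2)\,ds\le CI .
\]
On one hand $M_T=\int_0^T(f-g)\,ds$ has variance at most $C(T^2+TI)$. On the
other hand the predictable variation of $M$ grows at a rate of at least
$\kappa r_-Nd_s^2$ while $\mu_s\in\Sigma^\kappa$. For the remaining times we
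use $d_s\le CT$ and Lemma \ref{boundary}. Hence $I\le C(T^2+TI)/N$, and
$I\le CT^2/N$ follows.
\end{proof}

For $p=(p_j)_{j\ne i}$ let $\hat u^i(t,x,p)$ maximize
$\sum_{j\ne i}\nu_{ij}u_jp_j-|u-\bar u|^2$ over $U$. It is the projection of
$\bar u+\frac12\sum_{j\ne i}\nu_{ij}p_je_j$ onto $U$. Suppressing $(t,x)$, we
denote the resulting rates and effort cost by
\[
 r_{ij}(p)=\nu_{ij}\hat u^i_j(p),\qquad
 \ell_i(p)=|\hat u^i(p)-\bar u|^2\le C\min(1,|p|^2).
\]
For small $|p|$ the projection is inactive, and
\begin{equation}\label{small}
 r_{ij}(p)=q_{ij}\big(1+\tfrac12\lambda_{ij}p_j\big),\qquad
 \ell_i(p)=\tfrac14\sum_{j\ne i}q_{ij}\lambda_{ij}p_j^2 .
\end{equation}

A \emph{Markov perfect equilibrium} is a profile of feedbacks, depending on
time and on the states of all players, which is a Nash equilibrium from every
initial time and configuration. By dynamic programming this means that its
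payoffs solve the coupled HJB equations of the $N$ players, and that its
controls are the maximizers $\hat u$ for almost all times. These equations
form a finite system of ordinary differential equations with locally Lipschitz
right side. A solution on $[t,T]$ is the payoff of the profile it defines, so
it is bounded by $CT$. Hence there is exactly one solution on $[0,T]$, and by
uniqueness it is symmetric in the players.

The equilibrium payoff of a player in state $i$ is therefore a function
$v_i(t,x)$ of the empirical measure $x\in\Sigma_N$, $x_i>0$. She uses the
control $\hat u^i(p_i)$, where $p_{ij}=v_j(t,x^{ij})-v_i(t,x)$. Let
\[
 V=\sum_ix_iv_i,\qquad w_{ij}=p_{ij}-D_{ij}V .
\]
The mean payoff $V$ is the expectation of the integral of
$f-\sum_ix_i\ell_i(p_i)$ along the equilibrium process. Thus $V(T,\cdot)=0$
and
\begin{equation}\label{Veq}
 \partial_tV+N\sum_ix_iH_i(D_iV,w_i)+f=0,
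\end{equation}
where
\[
 H_i(z,w)=\sum_{j\ne i}r_{ij}(z+w)z_j-\frac1N\,\ell_i(z+w).
\]
This equation is not closed, because of $w$. The next estimate shows that $w$
is small.

\begin{proposition}\label{individual}
For every $\kappa>0$ there are $c,C$ such that $T^2\le cN$ implies
$|v_i-V|\le CT^2/N$ on $[0,T]\times\Sigma_N^\kappa$.
\end{proposition}

\begin{proof}
We may assume $\kappa\le\kappa_0$. Let
\[
 \omega(t)=\max\{|v_i(s,x)-v_j(s,x)|:\ t\le s\le T,\ x\in\Sigma_N^\kappa,\
 i,j\in\XX\}.
\]
On $[t,T]\times\Sigma_N^{\kappa+1/N}$ we have $|w_{ij}|\le2\omega(t)$. With
$\Gamma=N\sum_{i\ne j}x_ir_{ij}(p_i)(D_{ij}V)^2$, the effort cost of any
player at a time $s\ge t$ is therefore at most
\begin{equation}\label{effort}
 C\Big(\frac{\Gamma(s,\mu_s)}{N}+\omega(t)^2
   +\one\{\mu_s\notin\Sigma^{\kappa+1/N}\}\Big).
\end{equation}
Start the equilibrium at $(t,x)$ with $x\in\Sigma_N^\kappa$. The martingale
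part of $V(s,\mu_s)$ is bounded by $CT$, and its predictable variation is
$\int\Gamma\,ds$. Hence $\EE\int_t^T\Gamma\,ds\le CT^2$.

Follow two players who start in the states $i\ne j$, up to the first time
$\sigma$ at which they share a state, or up to $\sigma=T$ if they never do.
They meet at a rate of at least $2r_-$, so $\EE(\sigma-t)\le1/(2r_-)$. At time
$\sigma$ their continuation payoffs agree by symmetry. Before it their running
payoffs differ only by the effort costs. By \eqref{effort} and Lemma
\ref{boundary} we obtain $|v_i(t,x)-v_j(t,x)|\le C_1(T^2/N+\omega(t)^2)$. As
$\omega$ is nonincreasing,
\[
 \omega(t)\le C_1\big(T^2/N+\omega(t)^2\big),\qquad0\le t\le T .
\]
If $4C_1^2T^2<N$, this excludes the value $\omega(t)=2C_1T^2/N$. Since
$\omega$ is continuous and $\omega(T)=0$, it stays below that value.
\end{proof}

\begin{theorem}\label{FK}
Assume Hypothesis A. Let $0<\lambda'<\lambda_-$, $\lambda''>\lambda_+$ and
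$\kappa>0$. For large $N$, all $T\le N^{1/4}$, $x\in\Sigma_N^\kappa$ and
$i\in\XX$,
\[
 \Phi_{\lambda'}(0,x)-\frac{CT^5}{N}\le v_i(0,x)\le
 \Phi_{\lambda''}(0,x)+\frac{CT^5}{N}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $x\in\Sigma_N^{2\kappa}$ with $\kappa\le\kappa_0$. By
Proposition \ref{individual}, applied with $\kappa/2$, we may replace $v_i$ by
$V$, and we have $|w_{ij}|\le CT^2/N$ on $[0,T]\times\Sigma_N^\kappa$.

\emph{Step 1: monotonicity.} We use the maximum norm and the componentwise
order. By \eqref{small} there is $\epsilon_0>0$ such that for
$|z|,|w|\le\epsilon_0$
\begin{equation}\label{Hsmall}
 H_i(z,w)=\sum_{j\ne i}q_{ij}\Big(z_j+\frac{\lambda_{ij}}2z_j(z_j+w_j)
 -\frac{\lambda_{ij}}{4N}(z_j+w_j)^2\Big),
\end{equation}
and this expression increases in each $z_j$. We claim that there is
$\epsilon_1\in(0,\epsilon_0)$ such that for large $N$, for
$|z'|,|w|\le\epsilon_1$ and for \emph{arbitrary} $z$,
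\begin{equation}\label{mono}
 z\le z'\Rightarrow H_i(z,w)\le H_i(z',w),\qquad
 z\ge z'\Rightarrow H_i(z,w)\ge H_i(z',w).
\end{equation}
Only the case $|z|>\epsilon_0$ needs proof. If $z\le z'$, then some
$z_j<-\epsilon_0$, so $H_i(z,w)\le-r_-\epsilon_0+kr_+\epsilon_1$. If
$z\ge z'$, then likewise $H_i(z,w)\ge r_-\epsilon_0-kr_+\epsilon_1-C/N$. Since
$|H_i(z',w)|\le C\epsilon_1$, the claim holds for small $\epsilon_1$.

\emph{Step 2: a barrier.} The function $\psi(x)=\sum_i(2-x_i/\kappa)_+^2$
vanishes on $\Sigma^{2\kappa}$ and is at least $1$ outside $\Sigma^\kappa$.
Its gradient is Lipschitz continuous, and $b\cdot\nabla\psi\le0$ by
\eqref{kappa}. Hence
\begin{equation}\label{barrier}
 |D_{ij}\psi|\le C/N,\qquad N\sum_{i\ne j}x_iq_{ij}D_{ij}\psi\le C/N .
\end{equation}
Choose $K=C_2T$ larger than $\max|V|+T\max|f|$.

\emph{Step 3: comparison.} Let $\Phi=\Phi_{\lambda''}$, $B=C_3T^4/N$ and
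\[
 W=\Phi+K\psi+B(T-t).
\]
Suppose that $V-W$ has a positive maximum over $[0,T]\times\Sigma_N$, attained
at $(t,x)$. Then $t<T$ and $x\in\Sigma_N^\kappa$. At this point
$\partial_tV\le\partial_tW$ and $D_iV\le D_iW$ for all $i$. By Proposition
\ref{gradient} and \eqref{barrier}, $|D_iW|\le\epsilon_1$ for large $N$. So
\eqref{Veq} and \eqref{mono} give
\begin{equation}\label{touch}
 0\le\partial_t\Phi-B+N\sum_ix_iH_i(D_iW,w_i)+f .
\end{equation}
Put $d_{ij}=D_{ij}\Phi$ and $\eta=(\lambda''-\lambda_+)/4$. Both $D_{ij}W$ and
$D_{ij}W+w_{ij}$ equal $d_{ij}+O(T^2/N)$. By \eqref{Hsmall} and Young's
inequality, for large $N$,
\[
 \Big|H_i(D_iW,w_i)-\sum_{j\ne i}q_{ij}
   \Big(D_{ij}W+\frac{\lambda_{ij}}2d_{ij}^2\Big)\Big|
 \le\eta\sum_{j\ne i}q_{ij}d_{ij}^2+\frac{CT^4}{N^2}.
\]
By Proposition \ref{gradient} we also have, for large $N$,
\[
 \Big|\frac{e^{\lambda''d_{ij}}-1}{\lambda''}-d_{ij}
   -\frac{\lambda''}2d_{ij}^2\Big|\le\eta d_{ij}^2 .
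\]
Insert these bounds into \eqref{touch} and subtract \eqref{FKeq}. The terms
$Nx_iq_{ij}d_{ij}^2$ are left with the coefficients
$(\lambda_{ij}-\lambda'')/2+2\eta\le0$. With \eqref{barrier} we obtain
\[
 0\le-B+CK/N+CT^4/N,
\]
where $C$ does not depend on $C_3$. This is false for large $C_3$. Hence
$V\le W$, which is the upper bound.

For the lower bound take $W=\Phi_{\lambda'}-K\psi-B(T-t)$ and
$\eta=(\lambda_--\lambda')/4$, and consider a negative minimum of $V-W$. The
second implication in \eqref{mono} and the same two estimates lead to
$0\ge B-CK/N-CT^4/N$, again a contradiction.
\end{proof}

\section{Convergence of the Feynman--Kac Functionals}

In this section all players use $\bar u$. By periodicity, $Y_n=\mu_n$ is a
time homogeneous Markov chain. We first show that the probability of following
an orbit is governed by the unstable Jacobian.

\begin{lemma}\label{tube}
Let $\Omega$ be a basic set and $\eta,\delta>0$. There are $C$ and $N_0$ such
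that the following bounds hold for all $N\ge N_0$, $y\in\Omega$,
$z\in\Sigma_N$ and $n\ge0$:
\begin{itemize}
\item[i)] $\PP_z\big(|Y_m-S^my|\le N^{-3/10},\ 0\le m\le n\big)
 \le N^Ce^{\eta n-\varphi_n(y)}$;
\item[ii)] if $|z-y|\le N^{-1/2}$, then
$\PP_z\big(|Y_m-S^my|\le\delta,\ 0\le m\le n\big)
 \ge C^{-1}e^{-\eta n-\varphi_n(y)}$.
\end{itemize}
\end{lemma}

\begin{proof}
We work with blocks of a large fixed length $\tau$. Constants $c_*,C_*$ do not
depend on $\tau$. For $|z-y|\le N^{-3/10}$ put
\[
 \xi=\sqrt N(z-y),\qquad\tilde\xi=\sqrt N(Y_\tau-S^\tau y),\qquad
 A=\dS^\tau(y),
\]
and let $a$ be the norm of $A^{-1}$ on $E^u(S^\tau y)$. By Taylor's formula
$\tilde\xi=A\xi+\zeta$, where $\zeta$ differs from the vector $\zeta_\tau$ of
Lemma \ref{clt} by at most $C_\tau N^{-1/10}$. With
$\hat\zeta=A^{-1}\zeta^u$ we have
\[
 \tilde\xi^u=A(\xi^u+\hat\zeta),\qquad\tilde\xi^s=A\xi^s+\zeta^s .
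\]
Along any sequence with $N\to\infty$ and $y\to y_*$, the pair
$(\hat\zeta,\zeta^s)$ converges in law to the Gaussian vector
\begin{equation}\label{gauss}
 \Big(\sum_{m=1}^\tau(\dS^m(y_*))^{-1}\gamma_m^u,\
      \sum_{m=1}^\tau\dS^{\tau-m}(S^my_*)\gamma_m^s\Big)
\end{equation}
in $E^u(y_*)\times E^s(S^\tau y_*)$. Its covariance is at most $C_*I$, because
the coefficients decay geometrically. It is at least $c_*I$. Indeed, the pairs
$(\gamma_m^u,\gamma_m^s)$ are independent and uniformly nondegenerate, the
term $m=1$ controls the first component, and the term $m=\tau$ the second.
Whenever we pass to the limit \eqref{gauss} below, $\tau$ is fixed and the
parameters range over a compact set. By taking subsequences, a bound for the
limit then holds uniformly for $N\ge N_0(\tau)$, up to a factor $2$.

i) There is nothing to prove if $E^u=0$. Otherwise $a\le C_*e^{-c_*\tau}$ and
$\varphi_\tau\le C_*\tau$. So we can fix $\beta>k$, independently of $\tau$,
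with $a^\beta\le C_*e^{-\varphi_\tau(y)}$. Let $g(\xi)=(1+|\xi|)^{-\beta}$. We
claim that for $N\ge N_0(\tau)$
\begin{equation}\label{drift}
 \EE_z\,g(\tilde\xi^u)\le C_*e^{-\varphi_\tau(y)}g(\xi^u).
\end{equation}
Let $\mathcal E$ be the event $\{|\hat\zeta|\le|\xi^u|/2\}$ if $|\xi^u|\ge1$,
and the empty event otherwise. On $\mathcal E$ we have
$|\tilde\xi^u|\ge|\xi^u|/(2a)$, so $g(\tilde\xi^u)\le(4a)^\beta g(\xi^u)$.
This contribution satisfies \eqref{drift}. By Lemma \ref{clt} i) there is
$R_\tau\ge1$ such that $\PP(\mathcal E^c)\le e^{-\varphi_\tau(y)}g(\xi^u)$
whenever $|\xi^u|\ge R_\tau$. This proves \eqref{drift} for such $\xi^u$.

For $|\xi^u|\le R_\tau$ we may replace $\hat\zeta$ by its Gaussian limit,
whose density is at most $C_*\exp(-c_*|\cdot|^2)$. The event $\mathcal E$ is
treated as before. On its complement the density is at most $C_*g(\xi^u)$,
while
\[
 \int_{E^u(y)}g(A(\xi^u+\hat\zeta))\,d\hat\zeta=C_*e^{-\varphi_\tau(y)} .
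\]
This proves \eqref{drift}.

Iterate \eqref{drift} over $l=\lfloor n/\tau\rfloor$ blocks, killing the chain
when it leaves the tube in i). Inside the tube $N^{-\beta}\le g\le1$. So the
probability in i) is at most $N^\beta C_*^le^{-\varphi_{l\tau}(y)}$. It
remains to choose $\tau$ with $C_*\le e^{\eta\tau}$.

ii) Fix $R$ such that the box $Q_y=\{|\xi^u|\le R,\ |\xi^s|\le R\}$ contains
the unit ball for all $y\in\Omega$. Take $\tau$ so large that $a\le1/2$ and
$\|A|_{E^s}\|\le1/2$. If $\xi\in Q_y$, then $\tilde\xi\in Q_{S^\tau y}$ on the
event
\[
 |A(\xi^u+\hat\zeta)|<R,\qquad|\zeta^s|<R/2 .
\]
This event places $(\hat\zeta,\zeta^s)$ in an open subset of the ball of
radius $3R$, of volume $c_*e^{-\varphi_\tau(y)}$. The density of \eqref{gauss}
is at least $c_*$ on that ball. Moreover, by Lemma \ref{clt} i), we have
$|Y_m-S^my|\le\delta$ for all $m\le\tau$ with probability tending to $1$
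uniformly. For large $N$ both events therefore occur together with probability
at least $c_*e^{-\varphi_\tau(y)}$. Iterate over $\lceil n/\tau\rceil$ blocks
and choose $\tau$ with $c_*\ge e^{-\eta\tau}$.
\end{proof}

\begin{theorem}\label{pressure}
Assume Hypotheses A and B. Let $x\in\cD$ and $x^N\in\Sigma_N$ with
$|x^N-x|=O(N^{-1/2})$. Let $T=T_N\le N^{1/4}$ and $T/\log N\to\infty$. Then for
every $\lambda\ne0$
\[
 \frac{\Phi_\lambda(0,x^N)}T\longrightarrow\frac{\cP_x(\lambda)}\lambda .
\]
\end{theorem}

\begin{proof}
Let $\cG$ be the event that $|\mu_s-\alpha(n,s,Y_n)|\le N^{-1/3}$ for all
integers $0\le n<T$ and all $s\in[n,n+1]$. By Lemma \ref{clt} i),
\begin{equation}\label{good}
 \PP(\cG^c)\le CT\exp(-cN^{1/3}).
\end{equation}
On $\cG$ the sequence $(Y_n)$ is an $N^{-1/3}$-chain, and
$\int_0^Tf\,ds=\sum_{n<T}F(Y_n)+o(1)$. Both sides are always $O(T)$, and
$T=o(N^{1/3})$. So it suffices to show that
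\[
 \frac1T\log\EE_{x^N}\exp\Big(\lambda\sum_{n<T}F(Y_n)\Big)
 \longrightarrow\cP_x(\lambda),
\]
and in the upper bound we may restrict the expectation to $\cG$. Fix $\eta>0$.
Take $\delta\le\delta_0/2$ so small that $\lambda F$ varies by at most $\eta$
over distances up to $2\delta$.

\emph{Upper bound.} Choose the neighborhoods $O_l$ by (F2) for this $\delta$.
Let $\mathcal S$ be the event that $Y_0,\dots,Y_n$ is an $N^{-1/3}$-chain in
$O_l$, and let $E$ be a maximal $(n+1,\delta)$-separated subset of $\Omega_l$.
For large $N$, on $\mathcal S$ there is $y\in E$ with $|Y_m-S^my|\le2\delta$
for $0\le m\le n$. For this $y$,
\[
 \lambda\sum_{m<n}F(Y_m)\le\lambda F_n(y)+\eta n .
\]
By Lemma \ref{close} we also have $|Y_m-S^my|\le N^{-3/10}$ for
$L\le m\le n-L$, where $L=\lceil C\log N\rceil$. By the Markov property at
time $L$ and Lemma \ref{tube} i), the probability of this is at most
$N^Ce^{\eta n-\varphi_n(y)}$. For $n<2L$ the same bound is trivial. Summing
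over $y$ and using (F3), we find for all $n$
\begin{align*}
 \sup_z\EE_z\Big[\one_{\mathcal S}\exp\Big(\lambda\sum_{m<n}F(Y_m)\Big)\Big]
 &\le N^Ce^{2\eta n}Z_{n+1}(\lambda F-\varphi,\delta)\\
 &\le N^C\exp\big(n(P_{\Omega_l}(\lambda F-\varphi)+3\eta)\big).
\end{align*}
On $\cG$ the path decomposes as in Lemma \ref{decomp}. There are at most
$CT^{2m_0}$ choices for the endpoints and labels of the stretches, and their
total length is $T-O(1)$. For each choice we apply the last estimate to the
stretches one after the other, by the Markov property. The expectation
restricted to $\cG$ is thus at most $N^C\exp(T(\cP_x(\lambda)+3\eta))$.

\emph{Lower bound.} Let $\Omega$ be an accessible basic set which attains
$\cP_x(\lambda)$. By Lemma \ref{short}, each $y\in\Omega$ is reached from $x$
by an $N^{-1/2}$-chain of length at most $L=\lceil C\log N\rceil$. Put
$n=T-L$. By (F3), if $\delta$ is small and $N$ large, there is an
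$(n,3\delta)$-separated set $E\subset\Omega$ with
\[
 \sum_{y\in E}e^{\lambda F_n(y)-\varphi_n(y)}\ge e^{n(\cP_x(\lambda)-\eta)} .
\]
At the price of a factor $1/L$ we pass to a subset of $E$ for which all the
chains have the same length $L'$.

Let $(z_m)$ be one of these chains. If $|z-z_m|\le CN^{-1/2}$, then
$|Sz-z_{m+1}|=O(N^{-1/2})$. Lemma \ref{clt} ii) with $\tau=1$ and compactness
give $\PP_z(|Y_1-z_{m+1}|\le N^{-1/2})\ge c$ for large $N$. Hence
$|Y_{L'}-y|\le N^{-1/2}$ with probability at least $c^L\ge N^{-C}$. By Lemma
\ref{tube} ii), the event
\[
 \{|Y_{L'+m}-S^my|\le\delta,\ 0\le m<n\}
\]
has probability at least $N^{-C}e^{-\eta n-\varphi_n(y)}$. On it we have
$\lambda\sum_{m<T}F(Y_m)\ge\lambda F_n(y)-\eta n-CL$. For different $y\in E$
these events are disjoint. The expectation is therefore at least
$N^{-C}\exp(T(\cP_x(\lambda)-3\eta))$.

Since $\log N=o(T)$ and $\eta$ is arbitrary, the two bounds prove the theorem.
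\end{proof}

\section{Topological Pressure as a Nash Payoff}

Throughout this section $x\in\Sigma$ has positive coordinates, the initial
empirical measures satisfy $|x^N-x|=O(N^{-1/2})$, the horizon is $T=T_N$, and
$i\in\XX$ is arbitrary.

\begin{theorem}\label{main}
Assume Hypothesis A.
\begin{itemize}
\item[i)] There is $c_0>0$ such that, if $T\le c_0\log N$, both
$v_i(0,x^N)-F_T(x)$ and $\Phi_0(0,x^N)-F_T(x)$ tend to $0$.
\item[ii)] Assume also Hypothesis B and $x\in\cD$. If $T/\log N\to\infty$ and
$T=o(N^{1/4})$, then
\[
 \frac{\cP_x(\lambda_-)}{\lambda_-}\le\liminf_{N\to\infty}\frac{v_i(0,x^N)}T
 \le\limsup_{N\to\infty}\frac{v_i(0,x^N)}T\le\frac{\cP_x(\lambda_+)}{\lambda_+}.
\]
In particular \eqref{formula} holds if the game is balanced.
\end{itemize}
\end{theorem}

\begin{proof}
i) The bound \eqref{good} does not use Hypothesis B. On $\cG$, Gronwall's
lemma gives $|\mu_s-\alpha(0,s,x)|\le Ce^{CT}N^{-1/3}$ for $s\le T$. For small
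$c_0$ it follows that $\Phi_\lambda(0,x^N)=F_T(x)+o(1)$ for every fixed real
$\lambda$. Now apply Theorem \ref{FK}.

ii) Divide the inequalities of Theorem \ref{FK} by $T$. The error $CT^4/N$
tends to zero. Apply Theorem \ref{pressure}, and then let
$\lambda'\uparrow\lambda_-$ and $\lambda''\downarrow\lambda_+$.
\end{proof}

A basic set $\Omega$ is an \emph{attractor} if $\Omega=\bigcap_{n\ge0}S^nO$
for an open set $O$ with $S\overline O\subset O$. Its \emph{basin} consists of
the points whose orbits converge to $\Omega$. We recall the following results
for $C^2$ attractors, see \cite[Ch.~4]{B} and \cite{Ru}. For H\"older
continuous $g$, the supremum defining $P_\Omega(g)$ is attained by exactly one
measure, the equilibrium state of $g$. Two such functions have the same
equilibrium state if and only if their difference has the same mean on all
periodic orbits. The function $\varphi$ is H\"older continuous,
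$P_\Omega(-\varphi)=0$, and the equilibrium state of $-\varphi$ is the SRB
measure $\mm_+$. The derivative of $\lambda\mapsto P_\Omega(\lambda F-\varphi)$
at $0$ is $\int F\,d\mm_+$. Finally $F_n/n\to\int F\,d\mm_+$ Lebesgue almost
everywhere in the basin. So $\int F\,d\mm_+$ is the typical value of the mean
field game per unit time.

\begin{theorem}\label{attractor}
Under the assumptions of Theorem \ref{main} ii), let $x$ lie in the basin of
an attractor $\Omega$.
\begin{itemize}
\item[i)] The mean field strategy is an $\epsilon_N$-Nash equilibrium with
$\epsilon_N=O(T^2/N)\to0$, and its payoff satisfies
$\Phi_0(0,x^N)/T\to\int F\,d\mm_+$.
\item[ii)] If $F$ has different means on two periodic orbits in $\Omega$, then
\[
 \liminf_{N\to\infty}\frac{v_i(0,x^N)}T\ge
 \frac{P_\Omega(\lambda_-F-\varphi)}{\lambda_-}>\int F\,d\mm_+ .
\]
Otherwise $v_i(0,x^N)/T\to\int F\,d\mm_+$.
\end{itemize}
\end{theorem}

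\begin{proof}
Sufficiently fine chains from $x$ follow its orbit into $O$ and stay there. So
$\Omega$ is the only accessible basic set, and
$\cP_x(\lambda)=P_\Omega(\lambda F-\varphi)$.

i) The first claim is Proposition \ref{epsnash}. By Jensen's inequality
$\Phi_{-\lambda}\le\Phi_0\le\Phi_\lambda$ for $\lambda>0$. Apply Theorem
\ref{pressure} and let $\lambda\downarrow0$.

ii) Inserting $\mm_+$ into the variational formula gives
$P_\Omega(\lambda F-\varphi)\ge\lambda\int F\,d\mm_+$. Equality holds if and
only if $\mm_+$ is the equilibrium state of $\lambda F-\varphi$. For
$\lambda>0$ this means that $F$ has the same mean on all periodic orbits. Both
claims now follow from Theorem \ref{main} ii).
\end{proof}

Effort costs are nonnegative. In the first case of ii), the expected time
average of $f(s,\mu_s)$ in equilibrium therefore also exceeds
$\int F\,d\mm_+$ asymptotically. The statistics of the population itself
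differ from the mean field prediction.

For the examples we realize a prescribed flow in a balanced game. Let $b$ be a
$C^2$ vector field of period $1$ with $\sum_jb_j=0$ and $b_j>0$ on
$\{x_j=0\}$, and let $\lambda>0$. For large $K$ the functions $q_j=b_j+Kx_j$
are positive. Put
\[
 \bar u_j=\sqrt{q_j/\lambda},\qquad\nu_{ij}=\sqrt{\lambda q_j}\quad(i\ne j),
\]
and choose $U$ with the range of $\bar u$ in its interior. Then
$\lambda_{ij}=\lambda$, and the $j$-th component of the field in
\eqref{kinetic} is $q_j-x_j\sum_lq_l=b_j$.

\begin{example}
Let $k=2$ and identify $x$ with $y=x_1$. Take a balanced game with autonomous
data in which $b$ has exactly three zeros $y_-<y_0<y_+$, all simple. Then
$\chi=b'(y_0)>0$. The basic sets are these three points, and all are
accessible from $y_0$. Suppose that $f(y_\pm)=0$. For $x=y_0$ and
$\log N\ll T\ll N^{1/4}$, Theorem \ref{main} gives
\[
 \frac{v_i(0,x^N)}T\longrightarrow\max\Big\{0,\ f(y_0)-\frac\chi\lambda\Big\}.
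\]
The mean field game has the value $f(y_0)T$. The mean field strategy earns
only $o(T)$ in the $N$-player game, by Jensen's inequality and because $\cP_x$
vanishes near $0$. So the equilibrium extracts a positive payoff rate from the
unstable state exactly when $\lambda f(y_0)>\chi$.
\end{example}

\begin{example}
Let $k=4$ and let
$\cD=\{(\vartheta,z):\vartheta\in\RR/2\pi\mathbb Z,\ z\in\mathbb C,\ |z|\le1\}$
be an unknotted solid torus in the interior of $\Sigma$. Consider the solenoid
map
\[
 (\vartheta,z)\mapsto\big(2\vartheta,\
 \tfrac12e^{\mathrm i\vartheta}+\tfrac1{10}e^{\mathrm in\vartheta}z\big).
\]
The image of the core circle is unknotted. For the integer $n$ which matches
the framings, the map is thus the end of a smooth isotopy with compact support
in the interior of $\Sigma$. Run this isotopy in the second half of each
period, and add an inward field supported near the boundary of $\Sigma$. This
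gives a balanced game which satisfies Hypothesis B, and $\cD$ lies in the
basin of the solenoid. Concentrating $f$ in the first half of the period, we
can arrange that
\[
 F=\lambda^{-1}\log(1+a\cos\vartheta)\quad\text{on }\cD,\qquad0<a<1 .
\]
The solenoid is the natural extension of the doubling map, $\varphi$ is
cohomologous to $\log2$, and $\mm_+$ projects to the uniform measure. The
weights $\frac12(1+a\cos\vartheta)$ of the two preimages of any angle add up
to $1$, so $P_\Omega(\lambda F-\varphi)=0$. For every $x\in\cD$ and
$\log N\ll T\ll N^{1/4}$ we obtain
\[
 \frac{v_i(0,x^N)}T\longrightarrow0,\qquad
 \frac{\Phi_0(0,x^N)}T\longrightarrow
 \frac1\lambda\log\frac{1+\sqrt{1-a^2}}2<0 .
\]
\end{example}

\begin{remark}
In the first case of Theorem \ref{attractor} ii), Theorem \ref{main} i) shows
that $\log N$ is the exact order of the horizon at which the two payoffs
separate. The upper limit $N^{1/4}$ comes from our estimates, and we do not
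claim that it is optimal. For unbalanced games we prove only the two bounds,
and we do not identify the limiting law of the population in equilibrium.
Hypothesis B concerns the period map. For autonomous data it allows hyperbolic
rest points but no other recurrence, whereas Theorem \ref{FK} applies to all
flows.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BHK} R. Basna, A. Hilbert and V. N. Kolokoltsov, An epsilon-Nash
equilibrium for non-linear Markov games of mean-field-type on finite spaces,
\emph{Commun. Stoch. Anal.} 8 (2014).

\bibitem{BC} E. Bayraktar and A. Cohen, Analysis of a finite state many player
game using its master equation, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{B} R. Bowen, \emph{Equilibrium States and the Ergodic Theory of
Anosov Diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions,
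\emph{The Master Equation and the Convergence Problem in Mean Field Games},
Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer, An example of multiple mean field
limits in ergodic differential games, \emph{NoDEA Nonlinear Differential
Equations Appl.} 27 (2020).

\bibitem{CP} A. Cecchin and G. Pelino, Convergence, fluctuations and large
deviations for finite state mean field games via the master equation,
\emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{CZe} A. Cohen and E. Zell, Asymptotic Nash equilibria of finite-state
ergodic Markovian mean field games, arXiv:2404.11695.

\bibitem{CZi} A. Cohen and A. Zitridis, Turnpike estimates and limiting
behavior for $N$-player differential games under displacement monotonicity,
arXiv:2611.31906.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a
linear quadratic mean-field game, \emph{Stochastic Process. Appl.} 130 (2020).

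\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes:
Characterization and Convergence}, Wiley, 1986.

\bibitem{F} W. H. Fleming, Exit probabilities and optimal stochastic control,
\emph{Appl. Math. Optim.} 4 (1978).

\bibitem{FLP} D. Fudenberg, D. K. Levine and W. Pesendorfer, When are
nonanonymous players negligible?, \emph{J. Econom. Theory} 79 (1998).

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern
Theory of Dynamical Systems}, Cambridge University Press, 1995.

\bibitem{K} Y. Kifer, Principal eigenvalues, topological pressure, and
stochastic stability of equilibrium states, \emph{Israel J. Math.} 70 (1990).

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J.
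Math.} 2 (2007).

\bibitem{Ro} C. Robinson, \emph{Dynamical Systems: Stability, Symbolic
Dynamics, and Chaos}, 2nd ed., CRC Press, 1999.

\bibitem{Ru} D. Ruelle, \emph{Thermodynamic Formalism}, 2nd ed., Cambridge
University Press, 2004.

\bibitem{TZ} L. Tangpi and K. Zhang, The convergence problem for ergodic mean
field games, arXiv:2612.23040.

\bibitem{W} P. Walters, \emph{An Introduction to Ergodic Theory}, Springer,
1982.

\end{thebibliography}

\end{document}
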